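\documentclass[amsmath,amsfonts,aps,onecolumn,twoside]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand{\Tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Jm}[1]{J_{\max}^{(#1)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Limits on the Fisher information at the output of quantum additive noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Noise erases the fine structure of a signal, and Fisher information measures what is left. For a
classical additive noise channel, the output Fisher information is largest for a deterministic input,
which saturates Stam's inequality. Quantum mechanics has no such input, and the best substitute
depends on the noise level. Here we show that for phase-covariant gaussian channels, coherent states
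maximize the divergence-based Fisher information whenever the channel is entanglement breaking, and
maximize the Helstrom Fisher information exactly when it is antidegradable. Both statements cover all
finite-energy inputs to any number of channel uses. Weak noise behaves differently. For a beam splitter
of transmissivity $\lambda$ whose environment $\sigma$ is thermal at nonzero temperature, or more generally
satisfies a regularity condition, the classical value can be approached if $(1-\lambda)e^{S(\sigma)}<\lambda$
and cannot if $(1-\lambda)e^{S(\sigma)}>\lambda$. Approaching it takes entanglement across unboundedly
many modes, so the maximum output Fisher information of a thermal noise channel can be strictly superadditive.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

Fisher information is the rate at which a signal gains entropy when gaussian noise is added to it.
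K\"onig and Smith carried this fact over to bosonic systems \cite{KS13,KS14}. They introduced a
divergence-based Fisher information $J$ for displacements in phase space, showed that it governs entropy
production under a quantum diffusion, and used it to prove quantum entropy power inequalities. Their
aim was to bound the minimum output entropy of additive noise channels, and through it the classical capacity.

For gaussian noise that entropy problem is now solved. Coherent states minimize the output entropy of
every phase-covariant gaussian channel, and entanglement across channel uses does not help
\cite{GGCH14,GHG15}. Their output majorizes all others \cite{MGH14}, and a proof of the entropy
photon-number inequality has recently appeared \cite{EPnI26}. We ask the corresponding question about the
tool: \emph{which input leaves the largest Fisher information at the output?} Equivalently, how quickly
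can a state that has already suffered some noise still gain entropy? Majorization does not decide
this, because $J$ is not a function of the spectrum.

We find two regimes. When the noise is gaussian and strong enough to break entanglement, coherent states
are optimal for any number of modes. This follows from a family of sharp thresholds for a one-parameter
family of quantum Fisher informations (Theorem~\ref{Thm:Coherent}). When the noise is weak,
entangled inputs do as well as a classical point in phase space. For a large class of environments,
not necessarily gaussian, we locate the boundary of this second regime exactly, and it depends only on
the entropy power of the environment (Theorem~\ref{Thm:Stam}). We do not determine the maximum of $J$
between the two regimes.

The closest earlier work concerns displacement sensing. Two-mode squeezing resolves both quadratures if
one mode is kept as an ancilla \cite{Genoni13}, and grid states do so without an ancilla when there is no
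noise \cite{DTW17}. For joint estimation with a gaussian prior, Hanamura et al.\ found the best
gaussian strategy and its crossover from squeezed to coherent probes, and showed that no single-mode probe
does better at the crossover \cite{Hanamura21}. Gardner et al.\ gave numerical evidence that non-gaussian
states can replace the ancilla when sensing noise in one quadrature under loss \cite{Gardner24}.
For the classical Fisher information of a heterodyne outcome, the maximum follows from an identity
of Carlen \cite{Carlen91}. For $J$ itself, the bounds we know of come from Stam's inequality, and the
maximization over inputs does not seem to have been studied.

\section{Maximum output Fisher information}

We measure entropy in nats, and all states of bosonic modes are assumed to have finite mean photon number.
No further bound is placed on the input energy. The thermal state with $N$ photons is $\gamma_N$, and its
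entropy is $g(N)=(N+1)\ln(N+1)-N\ln N$.

Let $\rho=\sum_i p_i|i\rangle\langle i|$ be a state of $n$ modes $a_k=(Q_k+iP_k)/\sqrt2$, and put
$\partial_k\rho=[a_k,\rho]$. For a trace-class operator $\delta$ and $0\le s\le1$, let
\begin{align}\label{Eq:Norms}
\|\delta\|_{\rho,s}^2=\sum_{i,j}\frac{|\delta_{ij}|^2}{sp_i+(1-s)p_j},\qquad
\|\delta\|_\rho^2=\int_0^1\|\delta\|_{\rho,s}^2\,ds,
\end{align}
where $0/0=0$ and the value $\infty$ is allowed. The Fisher informations we consider are
\begin{align}\label{Eq:J}
J_s(\rho)=\sum_k\|\partial_k\rho\|_{\rho,s}^2,\qquad
J(\rho)=\int_0^1J_s(\rho)\,ds=\sum_{k,i,j}(p_i-p_j)\ln\frac{p_i}{p_j}\,|\langle i|a_k|j\rangle|^2 .
\end{align}
Up to normalization, $J$ is the divergence-based Fisher information of \cite{KS13}, written in a
form that needs no smoothness assumption, and $J_{1/2}$ is the Helstrom information summed over quadratures.
Each of Petz's monotone metrics is an average over $s$ of the forms in Eq.~(\ref{Eq:Norms}) \cite{Petz96}.
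Summing a geometric series gives $J_s(\gamma_N)=1/(N+s)$, so that $J(\gamma_N)=\ln(1+1/N)$.

The phase-covariant gaussian channel $\cG_{\tau,\nu}$ maps the coherent state $|\alpha\rangle$ to
$\gamma_\nu$ displaced by $\sqrt\tau\alpha$. Here $\tau>0$ and $\nu\ge\max\{0,\tau-1\}$. It is
entanglement breaking exactly when $\nu\ge\tau$, and antidegradable exactly when $\nu\ge\tau-\frac12$
\cite{Holevo08,LKAW19}. Our first result connects these two conditions.

\begin{theorem}\label{Thm:Coherent}
Let $n\ge1$ and $\frac12\le s\le1$. The inequality
\begin{align}\label{Eq:Js}
J_s\big(\cG_{\tau,\nu}^{\otimes n}(\rho)\big)\le\frac{n}{\nu+s}
\end{align}
holds for all finite-energy inputs $\rho$ if and only if $\nu\ge\tau-1+s$. When $\nu\ge\tau-\frac12$, it also
holds for $0\le s<\frac12$. In particular, if $\nu\ge\tau$ then
\begin{align}\label{Eq:JEB}
J\big(\cG_{\tau,\nu}^{\otimes n}(\rho)\big)\le n\ln\Big(1+\frac1\nu\Big).
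\end{align}
Coherent states give equality in both bounds.
\end{theorem}

The additive noise channel $\cE_{\lambda,\sigma}$ combines an input mode $X$ with an environment mode $Y$
in the state $\sigma$, at a beam splitter of transmissivity $0<\lambda<1$. It keeps the port
$Z=\sqrt\lambda X+\sqrt{1-\lambda}\,Y$ and discards $W=\sqrt{1-\lambda}\,X-\sqrt\lambda Y$. We write
\begin{align}
\Jm{n}=\frac1n\sup_\rho J\big(\cE_{\lambda,\sigma}^{\otimes n}(\rho)\big).
\end{align}
The quantum Stam inequality $1/J(Z)\ge\lambda/J(X)+(1-\lambda)/J(Y)$ \cite{KS14,DMG14} gives
\begin{align}\label{Eq:Stam}
\Jm{n}\le\frac{J(\sigma)}{1-\lambda}.
\end{align}
Its classical counterpart \cite{Stam59} is attained by any constant $X$. A quantum input cannot be
constant in both quadratures, and every one of its modes is exposed to the noise, so one might expect
Eq.~(\ref{Eq:Stam}) always to be loose.

Call $\sigma$ \emph{regular} if $J(\sigma)<\infty$, its eigenvalues are positive and nondegenerate, and the finite
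linear combinations of its eigenvectors form a core for each of $Q$ and $P$. Fock states span such a core.
Thus $\gamma_{N_E}$ is regular for $N_E>0$, as is any Fock-diagonal state with distinct positive
probabilities and finite $J$.

\begin{theorem}\label{Thm:Stam}
Let $0<\lambda<1$ and let $\sigma$ be a single-mode state of finite energy.
\begin{enumerate}
\item[(a)] If $(1-\lambda)e^{S(\sigma)}<\lambda$, then $\lim_{n\to\infty}\Jm{n}=J(\sigma)/(1-\lambda)$.
\item[(b)] If $\sigma$ is regular and $(1-\lambda)e^{S(\sigma)}>\lambda$, then $\sup_n\Jm{n}<J(\sigma)/(1-\lambda)$.
\item[(c)] If $\sigma$ is regular, then $\Jm{n}<J(\sigma)/(1-\lambda)$ for every finite $n$.
\end{enumerate}
\end{theorem}

The two sides of the condition in (a) are the two terms in the entropy power inequality
$e^{S(Z)}\ge\lambda e^{S(X)}+(1-\lambda)e^{S(Y)}$ for a pure input. For regular $\sigma$ satisfying it, (a) and (c)
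show that each $\Jm{n}$ is exceeded at some larger block length. Since $J$ is convex and additive on
products, separable inputs give at most $\Jm{1}$ per mode. For a thermal environment the same is true of
gaussian inputs. Indeed, these are mixtures of product states sent through a passive interferometer,
which commutes with the channel and preserves $J$.

\section{Applications to entropy production}

Let $\cD_t$ be the quantum diffusion that adds $t$ photons to each mode. The difference
$S(\cD_t(\omega))-S(\omega)$ is the entropy it produces. It is also the Holevo information about a white
gaussian signal of power $t$ written on a carrier in the state $\omega$. Suppose that we may prepare any carrier,
but that it passes through the thermal noise channel $\cE=\cE_{\lambda,\gamma_{N_E}}=\cG_{\lambda,\nu}$,
with $N_E>0$ and $\nu=(1-\lambda)N_E$. The best we can do per mode is
\begin{align}
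\Delta(t)=\sup_{n,\rho}\frac1n\Big[S\big(\cD_t\,\cE^{\otimes n}(\rho)\big)-S\big(\cE^{\otimes n}(\rho)\big)\Big].
\end{align}
Writing $N'=N_E+t/(1-\lambda)$, we obtain two exact formulas:
\begin{align}
\Delta(t)&=g(\nu+t)-g(\nu)&&\text{if }\lambda\le(1-\lambda)N_E,\label{Eq:DeltaHigh}\\
\Delta(t)&=g(N')-g(N_E)&&\text{if }\lambda>(1-\lambda)e^{g(N')}.\label{Eq:DeltaLow}
\end{align}
The upper bounds come from integrating Eq.~(\ref{Eq:JEB}) and Eq.~(\ref{Eq:Stam}) along the diffusion,
using Eq.~(\ref{Eq:deBruijn}) below. The vacuum attains Eq.~(\ref{Eq:DeltaHigh}), and
Eq.~(\ref{Eq:Achieve}) in the Methods section gives the lower bound in Eq.~(\ref{Eq:DeltaLow}).

Eq.~(\ref{Eq:DeltaHigh}) runs in the opposite direction to an entropy power inequality, since it limits entropy
production from above. It says that the excess entropy $S(\cE^{\otimes n}(\rho))-ng(\nu)$ of any input can
only decrease with further noise once the channel breaks entanglement. Letting $t\to\infty$ recovers the
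known fact that this excess is nonnegative \cite{GHG15}.

Eq.~(\ref{Eq:DeltaLow}) shows that the gain from other carriers can be large. For $\lambda=0.9$, $N_E=1$ and
$t=0.1$ it gives $0.52$ nats, against $0.21$ nats for a coherent carrier. This is consistent with the
capacity formula of \cite{GGCH14}, which charges for the energy of the carrier.

\section{A variational form of the Fisher information}

Completing the square in each matrix element shows that
\begin{align}\label{Eq:Variational}
\|\delta\|_{\rho,s}^2=\sup_A\Big\{2\,\mathrm{Re}\Tr A^\dagger\delta-(1-s)\Tr\rho A^\dagger A-s\Tr\rho AA^\dagger\Big\},
\end{align}
where $A$ ranges over bounded operators. Several standard properties follow. The form is jointly convex and
lower semicontinuous in $(\delta,\rho)$, and it dominates $\|\delta\|_1^2$. By the operator Schwarz
inequality, it satisfies data processing: $\|\Lambda(\delta)\|_{\Lambda(\rho),s}\le\|\delta\|_{\rho,s}$ for
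any channel $\Lambda$. The same properties hold for $\|\delta\|_\rho^2$.

Let $D_k(z)=\exp(za_k^\dagger-\bar za_k)$. For a state of finite energy, $a_k\sqrt\rho$ and
$a_k^\dagger\sqrt\rho$ are Hilbert--Schmidt, and so in trace norm
\begin{align}\label{Eq:Derivative}
\partial_k\rho=-\frac{\partial}{\partial\bar z}D_k(z)\rho D_k(z)^\dagger\Big|_{z=0}.
\end{align}
Now fix an input $\rho$ to $\cE_{\lambda,\sigma}^{\otimes n}$. Let $\Lambda_k$ be the channel from the $k$th
\emph{environment} mode to all $n$ output modes, with the other environment modes held in the state $\sigma$.
Displacing $Y_k$ by $z$ displaces $Z_k$ by $\sqrt{1-\lambda}\,z$, so Eq.~(\ref{Eq:Derivative}) gives
\begin{align}\label{Eq:Deficit}
J(\sigma)-\frac{1-\lambda}{n}J\big(\cE_{\lambda,\sigma}^{\otimes n}(\rho)\big)=\frac1n\sum_kd(\Lambda_k),
\qquad d(\Lambda)=\|\partial\sigma\|_\sigma^2-\|\Lambda(\partial\sigma)\|_{\Lambda(\sigma)}^2\ge0,
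\end{align}
whenever $J(\sigma)$ is finite. This is the data-processing proof of Eq.~(\ref{Eq:Stam}) \cite{Zamir98,KS14}.

\section{Quantum diffusion}

The channel $\cD_t$ displaces the modes by independent circular gaussian amplitudes $z_k$ with
$\mathbb E|z_k|^2=t$. Apart from the unit of time, it is the diffusion of \cite{KS13}. We use the de Bruijn
identity in the form
\begin{align}\label{Eq:deBruijn}
S(\cD_t(\rho))-S(\rho)=\int_0^tJ(\cD_u(\rho))\,du\le tJ(\rho).
\end{align}
The inequality is data processing. Lemma~\ref{Lem:deBruijn} verifies the identity for the definition in
Eq.~(\ref{Eq:J}) and all states of finite energy. Diffusion preserves both of our families of channels:
\begin{align}\label{Eq:Compose}
\cD_t\,\cG_{\tau,\nu}=\cG_{\tau,\nu+t},\qquad
\cD_{(1-\lambda)t}\,\cE_{\lambda,\sigma}=\cE_{\lambda,\sigma_t},\quad\text{where }\sigma_t=\cD_t(\sigma).
\end{align}

\section{Proof of the two thresholds}

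We outline the arguments here and give the details in the Methods section.

By Eq.~(\ref{Eq:Variational}), Theorem~\ref{Thm:Coherent} says that an operator which responds strongly to
displacements must fluctuate strongly. We realize the channel by amplifying the input, dividing it among many
arms, and recombining a fraction $\eta\le\frac12$ of them. Every choice of arms gives a copy of the output.
The average of the operator over all copies sees the vacuum noise of the amplifier, and its difference between two
disjoint copies sees the vacuum noise of the splitter. Neither noise can be altered by the choice of input.
The two bounds are joined by the least eigenvalue of the Kneser graph, as in Lov\'asz's proof of the
Erd\H{o}s--Ko--Rado theorem \cite{Lovasz79}.

For Theorem~\ref{Thm:Stam}(a) we use pure states with thermal photon statistics and random phases. Their output
entropy is essentially the smaller of two quantities, as in the theory of entanglement of assistance
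\cite{SVW05}. When $(1-\lambda)e^{S(\sigma)}<\lambda$, the smaller one contains the full entropy of the
environment. The output then gains entropy as fast as the environment does.

For parts (b) and (c), we show that a channel which keeps almost all the Fisher information of a regular state
is almost reversible. Near equality in Eq.~(\ref{Eq:Stam}) therefore means that the environment modes can
be recovered from $Z$, and so leave almost no trace in $W$. The entropy of $Z$ must then exceed that of $W$ by
$S(\sigma)$ per mode. But the two ports carry images of the same input, and their areas in phase space
differ only by the factor $\lambda/(1-\lambda)$. This plays the role of a quantum Hamming bound.

\section{Discussion/outlook}

The minimum output entropy of a thermal noise channel is additive and is attained by coherent states at every
noise level. We have seen that the maximum rate of entropy production has both properties when the noise is
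strong, and neither when it is weak.

For a thermal environment, the threshold in Theorem~\ref{Thm:Stam} is where the Holevo--Werner rate
$\ln\frac{\lambda}{1-\lambda}-g(N_E)$ vanishes \cite{HW01}. Mele et al.\ recently showed that this is not the
threshold for quantum communication, which remains possible until the channel becomes antidegradable
\cite{Mele26}. Theorem~\ref{Thm:Stam} identifies a problem for which the Holevo--Werner threshold is exact,
even with arbitrary non-gaussian inputs.

Two questions remain. First, we have not decided the boundary case $(1-\lambda)e^{S(\sigma)}=\lambda$.
Second, we do not know the maximum of $J$ between our two regimes. For $N_E=1$ this is the range
$\frac12<\lambda\le\frac45$. It is natural to conjecture that Eq.~(\ref{Eq:JEB}) holds for all antidegradable
channels, which would cover $\lambda\le\frac34$. Theorem~\ref{Thm:Coherent} shows that this cannot be proved one
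value of $s$ at a time.

\section{Methods}

{\bf Details of proof of Theorem~\ref{Thm:Coherent}}

Put $\omega=\cG_{\tau,\nu}^{\otimes n}(\rho)$. Fix a mode $k$ and a bounded operator $A$ on all $n$ modes, and let
\begin{align}
x=\Tr\omega A^\dagger A,\qquad x'=\Tr\omega AA^\dagger,\qquad\kappa=\Tr A^\dagger\partial_k\omega.
\end{align}
We claim that whenever $0<\eta\le\frac12$ and $\nu\ge\tau-\eta$,
\begin{align}\label{Eq:Key}
\eta x+(1-\eta)x'\ge(\nu+1-\eta)|\kappa|^2\qquad\text{and}\qquad x\ge\nu|\kappa|^2.
\end{align}
Convex combinations then give $(1-s)x+sx'\ge(\nu+s)|\kappa|^2$ for $0\le s\le1-\eta$. If $\nu\ge\tau$, letting
$\eta\to0$ covers $s=1$ as well. By Eq.~(\ref{Eq:Variational}), $\|\partial_k\omega\|_{\omega,s}^2\le1/(\nu+s)$.
Summing over $k$ proves Eq.~(\ref{Eq:Js}) in all the stated cases, and integrating over $s$ proves Eq.~(\ref{Eq:JEB}).

By approximating $\eta$ from above, we may assume that $\eta=r/m$ with integers $m\ge2r$. With $G=1+\nu/\eta$,
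the channel factors into loss, amplification and loss,
\begin{align}
\cG_{\tau,\nu}=\cG_{\eta,0}\circ\cG_{G,G-1}\circ\cG_{\tau/(\nu+\eta),0}.
\end{align}
The first loss is a valid channel because $\tau\le\nu+\eta$, and we absorb it into $\rho$. The amplifier produces modes
$c_l=\sqrt G\,a_l+\sqrt{G-1}\,f_l^\dagger$, where the $f_l$ are in the vacuum. Mix each $c_l$ with $m-1$ further
vacuum modes to obtain arms $d_{l,1},\dots,d_{l,m}$ with $c_l=m^{-1/2}\sum_jd_{l,j}$. We work in the Heisenberg
picture, and let $\Omega$ be the product of a purification of the input with all these vacua. It is invariant
under permutations of the arm label $j$, and is annihilated by $\sum_ju_jd_{l,j}$ whenever $\sum_ju_j=0$.

For each $r$-element subset $U$ of $\{1,\dots,m\}$, define
\begin{align}
b_l^U=\frac1{\sqrt r}\sum_{j\in U}d_{l,j},\qquad l=1,\dots,n.
\end{align}
Each $b_l^U$ is $\sqrt\eta\,c_l$ plus a vacuum contribution, so these $n$ modes are in the state $\omega$. Let $A_U$
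be $A$ acting on them, and let $\bar A$ be the average of $A_U$ over all $U$. If $U$ and $U'$ are disjoint, then $A_U$
commutes with $A_{U'}^\dagger$. By permutation invariance, the number
\begin{align}
y=\langle\Omega|A_U^\dagger A_{U'}|\Omega\rangle=\langle\Omega|A_{U'}A_U^\dagger|\Omega\rangle
\end{align}
is real and is the same for all disjoint pairs.

Suppose that a mode $v$ satisfies $v\Omega=0$. Then $D_v(z)\Omega=\Omega+zv^\dagger\Omega+O(|z|^2)$ and
$\|v^\dagger\Omega\|=1$, so for any bounded $B$,
\begin{align}\label{Eq:Vacuum}
\Big|\frac{\partial}{\partial\bar z}\langle\Omega|D_v(z)^\dagger BD_v(z)|\Omega\rangle\Big|_{z=0}
=|\langle v^\dagger\Omega|B\Omega\rangle|\le\|B\Omega\|.
\end{align}
We apply this twice. First take $v=(b_k^U-b_k^{U'})/\sqrt2$ and $B=A_U^\dagger-A_{U'}^\dagger$, with $U$ and $U'$
disjoint. The operator $D_v(z)$ displaces $b_k^U$ by $z/\sqrt2$ and $b_k^{U'}$ by $-z/\sqrt2$. By
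Eq.~(\ref{Eq:Derivative}), the derivative is $-\sqrt2\kappa$. Since $\|B\Omega\|^2=2x'-2y$, we get
\begin{align}\label{Eq:Difference}
x'-y\ge|\kappa|^2.
\end{align}
Next take $v=f_k$ and $B=\bar A$. Now $D_v(z)$ displaces every $b_k^U$ by $\sqrt{\eta(G-1)}\,\bar z=\sqrt\nu\,\bar z$,
and the derivative is $-\sqrt\nu\,\bar\kappa$. Together with the triangle inequality, this gives
\begin{align}\label{Eq:Average}
x\ge\|\bar A\Omega\|^2\ge\nu|\kappa|^2.
\end{align}

Let $K$ be the matrix that averages a function of $U$ over the $r$-sets disjoint from $U$. This is the
normalized adjacency matrix of the Kneser graph. Its eigenvalues are
$(-1)^j\binom{m-r-j}{r-j}/\binom{m-r}{r}$ for $0\le j\le r$, and the least is $-r/(m-r)=-\eta/(1-\eta)$
\cite{Lovasz79}. Hence $\eta I+(1-\eta)K$ is positive semidefinite and fixes constant functions, so it dominates the
projection onto them. Applying this to the vector-valued function $U\mapsto A_U\Omega$ gives
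\begin{align}\label{Eq:Kneser}
\eta x+(1-\eta)y\ge\|\bar A\Omega\|^2.
\end{align}
Adding $1-\eta$ times Eq.~(\ref{Eq:Difference}) to Eq.~(\ref{Eq:Kneser}), and using Eq.~(\ref{Eq:Average}),
proves Eq.~(\ref{Eq:Key}).

For the converse, feed each channel use a squeezed vacuum with $\langle Q^2\rangle=\epsilon$. The output has
$\langle Q^2\rangle=\tau\epsilon+\nu+(1-\tau)/2$. In Eq.~(\ref{Eq:Variational}), take
$A=-cM\sin(Q_k/M)$, let $M\to\infty$, and optimize over $c$. This gives
$\|\partial_k\omega\|_{\omega,s}^2\ge1/(2\langle Q^2\rangle)$. As $\epsilon\to0$, the right side tends to
$1/(2\nu+1-\tau)$, which exceeds $1/(\nu+s)$ when $\nu<\tau-1+s$.

\medskip
{\bf Details of proof of Theorem~\ref{Thm:Stam}(a)}

Take any $t>0$ with $(1-\lambda)e^{S(\sigma_t)}<\lambda$. By Eq.~(\ref{Eq:deBruijn}), all small $t$ qualify.
Consider a single channel use with input $\gamma_N$ and environment $\zeta\in\{\sigma,\sigma_t\}$, purified by a
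system $Y'$. The complementary output is $F=WY'$.

We use the conditional entropy power inequality \cite{DT18}. It states that
$e^{S(Z|M)}\ge\lambda e^{S(X|M)}+(1-\lambda)e^{S(Y|M)}$ if the modes $X$ and $Y$ have finite energy, $S(M)<\infty$ and
$I(X:Y|M)=0$. Applying it to $Z$ with $M$ trivial, and to $W$ with $M=Y'$, gives
\begin{align}
S(Z)\ge g(N)+\ln\lambda,\qquad S(F)\ge g(N)+\ln(1-\lambda)+S(\zeta).
\end{align}
Subadditivity gives $S(F)\le g((1-\lambda)N+\lambda N_\zeta)+S(\zeta)$, where $N_\zeta$ is the mean photon number
of $\zeta$. So as $N\to\infty$,
\begin{align}\label{Eq:Exchange}
S(F)=g(N)+\ln(1-\lambda)+S(\zeta)+o(1),
\end{align}
and $S(F)<S(Z)$ for large $N$.

Let $\psi$ be the random pure state of Lemma~\ref{Lem:Random}, whose average is $\gamma_N^{\otimes n}$. For
$\zeta=\sigma_t$, the lemma shows that its mean output entropy is at least $nS(F)-o(n)$. For $\zeta=\sigma$, its
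mean output entropy equals the mean entropy of the complementary output, which is at most $nS(F)$ by concavity.
We subtract, let $n\to\infty$, and then let $N\to\infty$ using Eq.~(\ref{Eq:Exchange}). The result is
\begin{align}\label{Eq:Achieve}
\liminf_{n\to\infty}\frac1n\sup_\psi\Big[S\big(\cE_{\lambda,\sigma_t}^{\otimes n}(\psi)\big)
-S\big(\cE_{\lambda,\sigma}^{\otimes n}(\psi)\big)\Big]\ge S(\sigma_t)-S(\sigma).
\end{align}
By Eqs.~(\ref{Eq:deBruijn}) and (\ref{Eq:Compose}), it follows that
\begin{align}
(1-\lambda)\liminf_{n\to\infty}\Jm{n}\ge\frac1t\int_0^tJ(\sigma_u)\,du.
\end{align}
As $u\to0$, we have $\sigma_u\to\sigma$ and $\partial\sigma_u=\cD_u(\partial\sigma)\to\partial\sigma$ in trace norm.
Lower semicontinuity gives $\liminf_{u\to0}J(\sigma_u)\ge J(\sigma)$. Letting $t\to0$ and recalling
Eq.~(\ref{Eq:Stam}) proves (a), including the case $J(\sigma)=\infty$.

\medskip
{\bf Details of proof of Theorem~\ref{Thm:Stam}(b) and (c)}

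By convexity, we need only consider pure inputs. Let $\Lambda$ be a channel on one mode, with output $Z$ and
complementary output $F$. For a state $\zeta$ of that mode purified by $Y'$, define the leakage
\begin{align}
L(\zeta,\Lambda)=I(Y':F)=2S(\zeta)-I(Y':Z)\in[0,2S(\zeta)].
\end{align}
Call a sequence $\Lambda^{(j)}$ \emph{asymptotically reversible} if there are channels $\cR^{(j)}$ such that
$\cR^{(j)}\Lambda^{(j)}(\zeta)\to\zeta$ in trace norm for every state $\zeta$. This convergence extends to states entangled
with a reference. Data processing and lower semicontinuity of the mutual information then give
$L(\zeta,\Lambda^{(j)})\to0$ for each $\zeta$ of finite energy.

Fix $t>1/\lambda$. Lemma~\ref{Lem:Recovery} says that any sequence with $d(\Lambda^{(j)})\to0$ is asymptotically
reversible. So for each $\epsilon>0$ there is a $d_0>0$ such that
\begin{align}\label{Eq:Modulus}
d(\Lambda)<d_0\quad\Longrightarrow\quad L(\sigma,\Lambda)+L(\sigma_t,\Lambda)<\epsilon.
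\end{align}
Suppose that $\sup_n\Jm{n}=J(\sigma)/(1-\lambda)$. By Eq.~(\ref{Eq:Deficit}), there are pure inputs for which
$\frac1n\sum_kd(\Lambda_k)$ is arbitrarily small. Since the leakages are bounded, Eq.~(\ref{Eq:Modulus}) and
Markov's inequality show that $\frac1n\sum_k[L(\sigma,\Lambda_k)+L(\sigma_t,\Lambda_k)]$ is then arbitrarily small too.
Applying Lemma~\ref{Lem:Count} and letting $t\to\infty$ gives $S(\sigma)\le\ln\frac\lambda{1-\lambda}$. This proves (b).

Now suppose that $\Jm{n}=J(\sigma)/(1-\lambda)$ for some fixed $n$. Along a maximizing sequence of pure inputs, each
of the $n$ sequences $\Lambda_k^{(j)}$ is asymptotically reversible. Let $\tilde\sigma$ be the uniform mixture of $M$
eigenvectors of $\sigma$, so that $\sigma\ge c\tilde\sigma$ for some $c\in(0,1)$. Define $\tilde\Lambda_k^{(j)}$ from the same
inputs, with $\tilde\sigma$ in place of $\sigma$. Then $\Lambda_k^{(j)}$ is a convex combination of channels in which
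$\tilde\Lambda_k^{(j)}$ has the fixed weight $c^{n-1}$. For any pure state $\phi$, the convergence
$\langle\phi|\cR_k^{(j)}\Lambda_k^{(j)}(\phi)|\phi\rangle\to1$ therefore forces
$\langle\phi|\cR_k^{(j)}\tilde\Lambda_k^{(j)}(\phi)|\phi\rangle\to1$. So the sequences $\tilde\Lambda_k^{(j)}$ are
asymptotically reversible as well. Lemma~\ref{Lem:Count}, applied to $\tilde\sigma$ with $j\to\infty$ and then
$t\to\infty$, gives $\ln M\le\ln\frac\lambda{1-\lambda}$. This is false for large $M$, which proves (c).

\appendix

\section{Entropy and recovery estimates}

The first lemma is the de Bruijn identity of \cite{KS13,KS14}. See \cite{DT18} for a rigorous version based on a
different definition of $J$.

\begin{lemma}\label{Lem:deBruijn}
For every $n$-mode state of finite energy, $S(\cD_t(\rho))-S(\rho)=\int_0^tJ(\cD_u(\rho))\,du$.
\end{lemma}

\begin{proof}
The path $\rho_u=\cD_u(\rho)$ is continuous in trace norm, and differentiating the gaussian kernel shows that it is $C^1$
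for $u>0$. For $u>0$ the state has no kernel, because the displacements act irreducibly. Its eigenvectors $|i\rangle$
therefore have finite energy. Consequently $z\mapsto\langle i|D(z)\rho_uD(z)^\dagger|i\rangle$ has bounded continuous
second derivatives, and the heat equation gives
\begin{align}
\langle i|\dot\rho_u|i\rangle=\sum_R\sum_j|R_{ij}|^2(p_j-p_i),
\end{align}
where $R$ runs over the $2n$ quadratures. Let $f_\epsilon(x)=-\int_0^x\ln(w+\epsilon)\,dw$. Then
\begin{align}
\frac{d}{du}\Tr f_\epsilon(\rho_u)=-\Tr\dot\rho_u\ln(\rho_u+\epsilon)
=\frac12\sum_R\sum_{i,j}|R_{ij}|^2(p_i-p_j)\ln\frac{p_i+\epsilon}{p_j+\epsilon}.
\end{align}
The sums may be rearranged because $\sum_{i,j}|R_{ij}|^2(p_i+p_j)<\infty$. As $\epsilon$ decreases to $0$, the right side
increases to $J(\rho_u)$, and $\Tr f_\epsilon(\rho_u)$ increases to $1+S(\rho_u)$. Integrate over $u$ and use monotone convergence.
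\end{proof}

The next lemma adapts the entanglement of assistance theorem of \cite{SVW05} to our infinite-dimensional setting.

\begin{lemma}\label{Lem:Random}
Let $V$ be an isometry from one mode to a system $ZF$. Suppose that the marginals $\rho_Z$ and $\rho_F$ of
$V\gamma_NV^\dagger$ have finite entropy, and put $H=\min\{S(\rho_Z),S(\rho_F)\}$. Write
$\gamma_N^{\otimes n}=\sum_{\bf m}\pi_{\bf m}|{\bf m}\rangle\langle{\bf m}|$ in the Fock basis, and let
$|\psi\rangle=\sum_{\bf m}\sqrt{\pi_{\bf m}}\,e^{i\theta_{\bf m}}|{\bf m}\rangle$ with independent uniform phases.
Then $\Psi=V^{\otimes n}\psi$ satisfies $\liminf_n\frac1n\mathbb E\,S(\Psi_Z)\ge H$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Let $\Pi_Z$ and $\Pi_F$ be the spectral projections of $\rho_Z^{\otimes n}$ and $\rho_F^{\otimes n}$ for
eigenvalues at most $e^{-n(H-\epsilon)}$, and put $\Phi=(\Pi_Z\otimes\Pi_F)\Psi$. The law of large numbers gives
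$\mathbb E\|\Psi-\Phi\|^2\to0$. Averaging over phases,
\begin{align}
\mathbb E\,|\psi\rangle\langle\psi|^{\otimes2}=(I+\mathrm{SWAP})(\gamma_N^{\otimes n}\otimes\gamma_N^{\otimes n})
-\sum_{\bf m}\pi_{\bf m}^2|{\bf m}\rangle\langle{\bf m}|^{\otimes2}.
\end{align}
The last term can only lower the mean purity of $\Phi_Z$. Since $\mathbb E\Phi_Z\le\Pi_Z\rho_Z^{\otimes n}\Pi_Z$, and
likewise for $F$, we get
\begin{align}
\mathbb E\Tr\Phi_Z^2\le\Tr(\mathbb E\Phi_Z)^2+\Tr(\mathbb E\Phi_F)^2\le2e^{-n(H-\epsilon)}.
\end{align}
Let $\Pi$ be the spectral projection of $\Psi_Z$ for eigenvalues above $e^{-n(H-2\epsilon)}$. Its rank is at most
$e^{n(H-2\epsilon)}$, so Cauchy--Schwarz gives $\mathbb E\|\Pi\Phi\|^2\le\sqrt2\,e^{-n\epsilon/2}$. Hence
$\mathbb E\|\Pi\Psi\|^2\to0$. The claim follows from $S(\Psi_Z)\ge n(H-2\epsilon)(1-\|\Pi\Psi\|^2)$.
\end{proof}

In finite dimensions, the link between the divergence-based metric and recovery was established in \cite{GLMR24}.
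We need a version that is uniform in the size of the output.

\begin{lemma}\label{Lem:Recovery}
If $\sigma$ is regular and $d(\Lambda^{(j)})\to0$, then $\Lambda^{(j)}$ is asymptotically reversible.
\end{lemma}

\begin{proof}
Let $\delta_Q=i[Q,\sigma]$ and $\delta_P=i[P,\sigma]$. The weights in $\|\cdot\|_\sigma^2$ are symmetric in the two matrix
indices, so $2\|\partial\sigma\|_\sigma^2=\|\delta_Q\|_\sigma^2+\|\delta_P\|_\sigma^2$, and the same holds after any channel.
The norms of both $\delta_Q$ and $\delta_P$ are therefore asymptotically preserved. Let $\delta$ be either one.

We use the universal recovery theorem \cite{JRSWW18}. For a faithful state $\sigma$ and a channel $\Lambda$ between
separable Hilbert spaces, it provides a channel $\cR$ with $\cR\Lambda(\sigma)=\sigma$ such that
\begin{align}\label{Eq:Recovery}
S(\zeta\|\sigma)-S(\Lambda(\zeta)\|\Lambda(\sigma))\ge-2\ln\big\|\sqrt\zeta\sqrt{\cR\Lambda(\zeta)}\big\|_1
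\ge\tfrac14\|\zeta-\cR\Lambda(\zeta)\|_1^2
\end{align}
for all states $\zeta$ with $S(\zeta\|\sigma)<\infty$.

Let $\delta'$ be the compression of $\delta$ to finitely many eigenvectors of $\sigma$. Its diagonal vanishes, so
$\zeta=\sigma+\epsilon\delta'$ is a state for small $\epsilon$. The finite-dimensional expansion of the divergence gives
$S(\zeta\|\sigma)=\frac12\epsilon^2\|\delta'\|_\sigma^2+o(\epsilon^2)$. At the output we have
\begin{align}
\liminf_{\epsilon\to0}\epsilon^{-2}S(\Lambda(\zeta)\|\Lambda(\sigma))\ge\tfrac12\|\Lambda(\delta')\|_{\Lambda(\sigma)}^2.
\end{align}
To see this, apply the channel that keeps the block of the leading $M$ eigenvectors in the support of $\Lambda(\sigma)$
and replaces the rest by a flag, expand in finite dimensions, and let $M\to\infty$. Eq.~(\ref{Eq:Recovery}) now yields
\begin{align}
\|\delta'\|_\sigma^2-\|\Lambda(\delta')\|_{\Lambda(\sigma)}^2\ge\tfrac12\|\delta'-\cR\Lambda(\delta')\|_1^2.
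\end{align}
Since $J(\sigma)<\infty$, the compressions converge to $\delta$ in $\|\cdot\|_\sigma$. This norm controls all three terms,
so the inequality holds for $\delta$ itself. The channels $\cT^{(j)}=\cR^{(j)}\Lambda^{(j)}$ thus fix $\sigma$ and satisfy
$\cT^{(j)}(\delta)\to\delta$.

If $\phi$ is a finite combination of eigenvectors of $\sigma$, then $0\le\cT^{(j)}(|\phi\rangle\langle\phi|)\le C_\phi\sigma$,
and this set of operators is compact in trace norm. By a diagonal argument, every subsequence of $\cT^{(j)}$ has a further
subsequence that converges on all states to a channel $\cT$. This channel fixes $\sigma$, $\delta_Q$ and $\delta_P$. It remains
to show that it is the identity.

For a channel with a faithful invariant state, the Hilbert space decomposes as $\bigoplus_lH_l\otimes K_l$ in such a way that
the fixed trace-class operators are exactly those of the form $\bigoplus_lB_l\otimes\omega_l$, for certain fixed states
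$\omega_l$. (See \cite{CP16} for invariant states in infinite dimensions; the positive and negative parts of a hermitian
fixed point are again fixed.) Let $\Pi=I_{H_l}\otimes|w\rangle\langle w|$, where $w$ is an eigenvector of some $\omega_l$. Then $\Pi$
commutes with $\sigma$, $\delta_Q$ and $\delta_P$. As $\sigma$ is nondegenerate, $\Pi$ is diagonal in its eigenbasis. If
$|u\rangle$ and $|v\rangle$ are eigenvectors in the range and the kernel of $\Pi$, then
$0=(\delta_Q)_{uv}=i(p_v-p_u)Q_{uv}$, and so $Q_{uv}=0$. Thus $\Pi$ commutes with $Q$ on a core, and similarly with $P$.
Irreducibility gives $\Pi=I$. There is then a single block, with $K_l$ one-dimensional, and $\cT$ fixes every operator.
\end{proof}

The last lemma needs no regularity.

\begin{lemma}\label{Lem:Count}
Let $\sigma$ have mean photon number $N_\sigma<\infty$, and let $\Lambda_1,\dots,\Lambda_n$ be the channels associated with a
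pure finite-energy input to $\cE_{\lambda,\sigma}^{\otimes n}$. For $t>1/\lambda$,
\begin{align}
S(\sigma)\le\ln\frac\lambda{1-\lambda}+\frac1n\sum_k\big[L(\sigma,\Lambda_k)+L(\sigma_t,\Lambda_k)\big]+\epsilon_t,
\qquad\epsilon_t=\ln\Big(1+\frac{(1-\lambda)^2(N_\sigma+1)}{\lambda(\lambda t-1)}\Big).
\end{align}
\end{lemma}

\begin{proof}
Here $Z$ and $W$ each denote $n$ modes. Purify each $Y_k$ by $Y_k'$. The complementary output $F_k$ of $\Lambda_k$ consists
of $W$ and the $Y_l'$ with $l\ne k$. The global state is pure, so the chain rule and strong subadditivity give
\begin{align}\label{Eq:Count1}
S(Z)=S(WY_1'\cdots Y_n')\ge S(W)+\sum_kS(Y_k'|F_k)=S(W)+nS(\sigma)-\sum_kL(\sigma,\Lambda_k).
\end{align}

Next apply $\cD_{\lambda t}$ to $W$, one mode at a time. The entropy gained at step $k$ is the Holevo information about the
displacement of $W_k$. By data processing, omitting the earlier steps can only increase this information. The resulting ensemble
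arises from displacing $Y_k$ by a gaussian amplitude of variance $t$. Those states of $Y_k$ average to $\sigma_t$, so they can be
prepared by measuring a purification of $\sigma_t$. The gain is therefore at most $L(\sigma_t,\Lambda_k)$, and
\begin{align}\label{Eq:Count2}
S(\cD_{\lambda t}(\rho_W))\le S(W)+\sum_kL(\sigma_t,\Lambda_k).
\end{align}

Finally we compare the two ports. Let $h$ be differential entropy on $\mathbb C^n$ with respect to $d^{2n}\alpha/\pi^n$. The
Berezin--Lieb inequalities \cite{Berezin72,Lieb73} state that the entropy of a state is at most the entropy $h$ of its heterodyne
outcome, and that the entropy of a mixture of coherent states is at least the entropy $h$ of the mixing distribution. Let $\alpha$
and $\beta$ be independent heterodyne outcomes for the input and for $\sigma^{\otimes n}$. The outcomes for $Z$ and $W$ are distributed
as $\sqrt\lambda\,\alpha+\sqrt{1-\lambda}\,\beta$ and $\sqrt{1-\lambda}\,\alpha-\sqrt\lambda\,\beta$. The channel $\cD_1$ is
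heterodyne detection followed by preparation of the observed coherent state. So $\cD_{\lambda t}(\rho_W)$ is a mixture of coherent
states with amplitude $\sqrt{1-\lambda}\,(\alpha+\xi)-\sqrt\lambda\,\beta$, where $\xi$ is an independent gaussian of variance
$(\lambda t-1)/(1-\lambda)$ per mode. Put $\beta'=\sqrt{(1-\lambda)/\lambda}\,\beta$. Since adding an independent variable cannot decrease $h$,
\begin{align}
S(Z)\le n\ln\lambda+h(\alpha+\beta'+\xi),\qquad S(\cD_{\lambda t}(\rho_W))\ge n\ln(1-\lambda)+h(\alpha+\xi).
\end{align}
The difference of these two differential entropies is $I(\beta':\alpha+\beta'+\xi)\le I(\beta':\beta'+\xi)$. Because
$\mathbb E|\beta_k|^2=N_\sigma+1$, Shannon's formula for the gaussian channel bounds it by $n\epsilon_t$. Hence
\begin{align}\label{Eq:Count3}
S(Z)\le S(\cD_{\lambda t}(\rho_W))+n\ln\frac\lambda{1-\lambda}+n\epsilon_t.
\end{align}
Combining Eqs.~(\ref{Eq:Count1}), (\ref{Eq:Count2}) and (\ref{Eq:Count3}) proves the lemma.
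\end{proof}

\end{document}
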